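# Sharp Convexity Criteria for Equitable Capacity Sizing in Queues with Service Abandonment and Hyperexponential Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when capacity has diminishing returns in the GI/M/1+GI$_S$ queue, which Li and Mehrotra (2023) use to allocate donor livers among transplant waitlists. Patience times are bounded, with survival function $\bar G$, and customers may abandon until their service ends. We prove that the abandonment probability is convex in the service rate for every hyperexponential inter-arrival distribution if and only if $1/\bar G$ is convex. This is Myerson's regularity condition. More generally, convexity holds for every hyperexponential distribution with rates above $\kappa>0$ if and only if $1/\bar G$ is a convex function of $1-e^{-\kappa x}$. The mean offered sojourn time is convex for every renewal arrival process if and only if $\bar G$ is convex. Under these conditions, the corresponding equitable allocation models are equivalent to convex programs, whatever the sizes of the waitlists. When a smooth patience distribution violates the abandonment criterion, minimizing the total death rate over waitlists with the corresponding arrivals is weakly NP-hard. Whether regularity suffices for arbitrary renewal arrivals remains open.

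## 1. Introduction

This paper concerns a basic question in organ allocation: does each additional organ sent to a waitlist prevent fewer deaths than the one before? If so, a planner can allocate by comparing marginal benefits, and a locally optimal allocation is globally optimal. If not, it can be efficient to treat two identical waitlists unequally.

Li and Mehrotra (2023) divide a Poisson supply of livers among hundreds of first-come-first-served waitlists. They seek to equalize either mortality or offered sojourn time, subject to an efficiency constraint. Many of their waitlists are too small for fluid approximation. Their data also call for mixtures of exponential distributions, for both inter-arrival and patience times. They prove that performance is continuous in the allocation rate and optimize a piecewise linear approximation, with no guarantee of convexity. We determine which patience distributions provide that guarantee.

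### 1.1. Contributions

All results assume renewal arrivals, exponential service, and bounded i.i.d. patience times.

**A sharp criterion for mortality.** For each $\kappa\ge0$, Theorem 1 characterizes the patience distributions for which the abandonment probability is convex under all hyperexponential arrivals with rates above $\kappa$. Sufficiency holds for a larger class, defined by a convexity condition on the renewal density. Theorem 2 shows that no condition on patience is needed when the renewal density is continuously differentiable and nondecreasing.

**A sharp criterion for delay.** Theorem 3 shows that the mean offered sojourn time is convex under all renewal arrivals exactly when $\bar G$ is convex.

**Convex programs and hardness.** Under these criteria, a change of variables makes both equity models of Li and Mehrotra convex (Corollary 1). For any fixed smooth patience distribution that violates the mortality criterion, minimizing deaths is weakly NP-hard (Theorem 4).

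Our necessity statements concern classes of arrival processes. A patience distribution that violates a criterion may still give convexity for a particular arrival process.

### 1.2. Literature Review

Without abandonment, the mean wait in a single-server queue is convex in the service rate (Weber 1983). Shaked and Shanthikumar (1988) develop a general theory of such properties. With abandonment, Bhattacharya and Ephremides (1991) prove monotonicity results, and Jouini and Dallery (2007) study first- and second-order properties in the buffer size of a Markovian queue.

The closest work is Armony, Plambeck and Seshadri (2009). They prove that the loss rate of an M/M/S queue with impatient customers is convex in capacity, when reneging is determined by the number of customers present. With general patience, reneging depends on the customers' ages. Theorem 1 shows that convexity can then fail and that it depends on the arrival process.

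Daley (1965) and Movaghar (2006) analyze abandonment until the end of service. The latter gives explicit formulas for Markovian arrivals, whereas our focus is on non-Poisson arrivals. For general patience, much of the literature uses approximations, including fluid models (Whitt 2006, Bassamboo and Randhawa 2010) and robust queueing (You 2026). Okada (2026) optimizes pooled organ allocation with Poisson arrivals and exponential patience.

Regularity comes from auction theory (Myerson 1981). Its equivalence to convexity of $1/\bar G$ is discussed by Ewerhart (2013). Our Lemma 2 adapts the perturbation identity for Markov chains (Schweitzer 1968). The exponential substitution in Lemma 3 is a standard device for maximum principles (Protter and Weinberger 1967).

### 1.3. Organization and Basic Notation

Section 2 gives the model, and Section 3 compares two service rates. Section 4 establishes the criteria, Section 5 treats optimization, and Section 6 concludes. The appendix proves the lemmas.

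We write $[x]_+=\max\{x,0\}$ and $(f*g)(x)=\int_0^x f(t)g(x-t)\,dt$. A *hyperexponential* distribution is a finite mixture of exponential distributions.

## 2. Model Formulation

### 2.1. Markov Chain Representation

Inter-arrival, service and patience times form independent i.i.d. sequences, with generic terms $\tau\sim A$, $S\sim\mathrm{Exp}(\mu)$ and $Y\sim G$. The following assumption holds throughout.

**Assumption 1.** $A(0)=G(0)=0$, $\ \mathbb E\tau=1/\lambda<\infty$, and $\bar y:=\inf\{x:G(x)=1\}<\infty$.

Let $\bar G=1-G$. Let $\xi\in[0,\bar y]$ be a patient's offered waiting time, and set
$$X=\xi+S,\qquad Z=\min\{X,\max\{\xi,Y\}\},\qquad \xi^{\rm next}=[Z-\tau]_+ . \tag{1}$$
Here $X$ is the offered sojourn time, and $Z$ is the time until this patient and all earlier ones have left. This is the chain of Li and Mehrotra (2023).

Fix $\epsilon>0$ with $\mathbb P(\tau>2\epsilon)>0$. On the event $\mathcal E=\{S\le\epsilon,\ \tau>2\epsilon\}$, we have $\xi^{\rm next}\le[\xi-\epsilon]_+$. By Doeblin's condition, the chain converges to a unique stationary distribution, which has an atom at zero.

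Let $\mathbb E_\mu$ denote stationary expectation. The **abandonment probability** and the **mean offered sojourn time** are
$$a(\mu)=\mathbb E_\mu G(X),\qquad m(\mu)=\mathbb E_\mu X .$$
For a function $\varphi$ on $[0,\infty)$, extended by zero to negative arguments, put $\hat\varphi(x)=\mathbb E\varphi(x-\tau)$.

**Lemma 1 (stationary properties).**

(i) *$X$ is stochastically nonincreasing in $\mu$.*

(ii) *$a(\mu)$ is continuous under weak convergence of $(A,G)$ when the patience times have a common bound.*

(iii) *For Lipschitz $f$ on $[0,\bar y]$, $\ \mathbb E_\mu[f(Z)-f(\xi)]=\mu^{-1}\mathbb E_\mu[f'(X)\bar G(X)]$. In particular,*
$$a(\mu)=1-\mu\,\mathbb E_\mu\min\{\tau,Z\}=1-\mu/\lambda+\mu\,\mathbb E_\mu[\tau-Z]_+ . \tag{2}$$

(iv) *Let $\varphi$ be measurable and locally bounded, with $\varphi-\hat\varphi$ bounded. If $F(x)=\int_0^x(\varphi-\hat\varphi)$, then*
$$\mathbb E_\mu\big[\mu F(X)-F'(X)-\bar G(X)\hat\varphi(X)\big]=0. \tag{3}$$

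### 2.2. Equitable Capacity Sizing

There are $K$ waitlists with arrival intensities $\lambda_k$. Let $P_k$ be the performance of waitlist $k$, and let $0<\vartheta_L\le\vartheta_U$. The allocation problem is
$$
\begin{aligned}
\min\quad&\frac1K\sum_k|w_k-\bar w|\\
\text{s.t.}\quad&w_k=P_k(\mu_k),\qquad \bar w=\frac{\sum_k\lambda_kw_k}{\sum_k\lambda_k}\le\varsigma,\\
&\sum_k\mu_k\le\mu_{\rm total},\qquad \vartheta_L\lambda_k\le\mu_k\le\vartheta_U\lambda_k .
\end{aligned}\tag{P}
$$
The choices $P_k=a_k$ and $P_k=m_k$ give the models (P-Ab) and (P-OST) of Li and Mehrotra.

## 3. Comparing Service Rates using a Marginal Cost Function

Both measures have the form $P(\mu)=\mathbb E_\mu c(X)$, where $c=G$ or $c(x)=x$. Fix $\mu$ and define, for $x\ge0$,
$$d(x)=\mathbb Ec(x+S)-c(x),\qquad (T\varphi)(x)=G(x)\hat\varphi(x)+\mathbb E[(\bar G\hat\varphi)(x+S)].$$

The operator $T$ describes a particle that draws a fresh $(S,Y,\tau)$ at each step. From $x$, it moves to $x-\tau$ if $Y\le x$, moves to $x+S-\tau$ if $Y>x+S$, and dies otherwise. It exits when its position becomes negative.

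The particle never rises above $\max\{x,\bar y\}$. On $\mathcal E$, it either dies or descends by at least $\epsilon$. Hence the supremum norm of $T^n$ on $[0,B]$ decays geometrically for every $B\ge\bar y$. It follows that
$$\Delta:=\sum_{n\ge0}T^nd$$
is nonnegative and locally bounded, and that $\Delta=d+T\Delta$.

When $c=G$, $d$ is the one-step probability of death, so $\Delta$ is the probability of eventual death. From every position, the particle has positive probability of surviving a step on $\mathcal E$, because $\mathbb P(x<Y\le x+s)\to0$ as $s\downarrow0$. It therefore has positive probability of exiting. Thus
$$0\le\Delta<1\qquad\text{when }c=G. \tag{4}$$

Define
$$v(x)=\mathbb E[(c+\bar G\hat\Delta)(x+S)],\qquad q=\Delta-\hat\Delta .$$
One may read $v(x)$ as the cost of a patient with offered wait $x$, including the effect on later patients. The equation for $\Delta$ and the exponential distribution of $S$ give
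$$q=v-c-\bar G\hat\Delta,\qquad v'=\mu q\ \text{ a.e.} \tag{5}$$
The function $q$ is bounded, since $q=d$ on $[\bar y,\infty)$.

**Lemma 2 (comparison of rates).** *With $v$ constructed at rate $\mu$, every $\mu'>0$ satisfies*
$$P(\mu')=P(\mu)-\frac{\mu'-\mu}{\mu}\big(\mathbb E_{\mu'}v(X)-v(0)\big). \tag{6}$$
*If $q\ge0$ for every $\mu$, then $P$ is convex on $(0,\infty)$.*

## 4. Main Results

For $\kappa\ge0$, let $t_\kappa(x)=\int_0^xe^{-\kappa s}ds$. Let $r=1/\bar G$ on $[0,\bar y)$. The *renewal density* $u$ is the density of $\sum_{n\ge1}A^{*n}$, when it exists.

**Definition 1 (regular patience).** $G$ is *$\kappa$-regular* if $r=R\circ t_\kappa$ on $[0,\bar y)$ for a convex function $R$.

**Definition 2 (arrival class).** $A\in\mathcal A_\kappa$ if $u\in C^2[0,\infty)$ and $e^{\kappa t}u'(t)$ is nonpositive and nondecreasing.

The definitions ask that $r$ and $u$ be convex in the same variable $t_\kappa$. For smooth $r$, the first reads $r''+\kappa r'\ge0$. An atom at $\bar y$ is allowed. The case $\kappa=0$ is Myerson regularity, which includes all distributions with nondecreasing hazard rate.

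### 4.1. Abandonment Probability

**Theorem 1 (sharp criterion for mortality).** *Under Assumption 1, fix $G$ and $\kappa\ge0$. The following are equivalent.*

(a) *$G$ is $\kappa$-regular.*

(b) *$a$ is convex on $(0,\infty)$ for every $A\in\mathcal A_\kappa$.*

(c) *$a$ is convex on $(0,\infty)$ for every hyperexponential $A$ whose rates exceed $\kappa$.*

(d) *$a$ is convex on $(0,\infty)$ for every such $A$ with two components.*

Sufficiency rests on a maximum principle. Call $G$ *elementary* if $r$ extends to a $C^2$ function on $[0,\bar y]$ with $r'>0$.

**Lemma 3 (monotone marginal cost).** *Let $c=G$ be elementary. Then $q\ge0$ in each of the following cases:*

(i) *$G$ is $\kappa$-regular and $A\in\mathcal A_\kappa$;*

(ii) *$u\in C^1[0,\infty)$ and $u'\ge0$.*

Necessity uses fast arrivals interrupted by rare long gaps. For $\rho>0$, define the right-continuous function
$$\eta(\rho)=\inf\{x\ge0:\bar G(x)\le\rho\}.$$
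This is the familiar fluid waiting time when the ratio of supply to demand is $\rho$.

**Lemma 4 (rare long gaps).** *Fix $G$, $\beta>0$, and a compact interval $I$ in $(0,1)$ or $(1,\infty)$. Let $A=p\,\mathrm{Exp}(\beta)+(1-p)\,\mathrm{Exp}(n)$ and $\mu=n\rho$. There are $C,C'>0$ such that, for all large $n$, all $p\in[0,1]$ and all $\rho\in I$,*
$$\mathbb E_\mu e^{-nZ}\le C(p+e^{-C'n})\qquad\text{if }I\subset(0,1), \tag{7}$$
$$\mathbb E_\mu\big[(\eta(\rho)-X)(\bar G(X)-\rho)\big]\le C(n^{-1}+np). \tag{8}$$

Call $\rho\ne1$ *generic* if $\bar G$ does not equal $\rho$ on a nondegenerate interval. All but countably many $\rho$ are generic. The integrand in (8) is nonnegative, and for generic $\rho$ it is bounded away from zero outside each neighborhood of $\eta(\rho)$. Also, $0\le X-Z\le S$ and $X\le\bar y+S$. Therefore
$$X\to\eta(\rho)\ \text{ and }\ Z\to\eta(\rho)\ \text{ in }L^1,\qquad\text{for generic }\rho,\text{ as }n\to\infty\text{ and }np\to0. \tag{9}$$

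**Proof of Theorem 1.**

*(a) implies (b).* For elementary $G$, apply Lemmas 2 and 3(i). For general $G$, the function $R$ is continuous, nondecreasing and convex, with $R(0)=1$. Take $b_n<\bar y$ with $b_n\uparrow\bar y$. Let $R_n$ be a Bernstein polynomial of $R$ on $[0,t_\kappa(b_n)]$ with error at most $1/n$. It is also nondecreasing and convex, with $R_n(0)=1$. Set
$$\bar G_n(x)=\frac{\mathbf 1\{x<b_n\}}{R_n(t_\kappa(x))+t_\kappa(x)/n}.$$
Each $G_n$ is elementary and $\kappa$-regular, and $G_n\to G$ weakly. By Lemma 1(ii), $a$ is a pointwise limit of convex functions.

*(b) implies (c).* Let $A$ have distinct rates $\alpha_1<\dots<\alpha_J$ and positive weights $p_i$. Its Laplace transform $A^*$ satisfies
$$1-A^*(s)=s\sum_i\frac{p_i}{s+\alpha_i}.$$
The zeros are $0$ and one simple zero $-\kappa_j$ in each interval $(-\alpha_{j+1},-\alpha_j)$. At $-\kappa_j$, the transform $A^*/(1-A^*)$ of $u$ has residue $c_j=\big(\sum_ip_i\alpha_i/(\alpha_i-\kappa_j)^2\big)^{-1}$. Hence
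$$u(t)=\lambda+\sum_{j<J}c_je^{-\kappa_jt},\qquad c_j>0,\quad\kappa_j>\alpha_1. \tag{10}$$
Thus $A\in\mathcal A_\kappa$ whenever $\alpha_1\ge\kappa$.

*(c) implies (d).* This is immediate.

*(d) implies (a).* Fix $\beta>\kappa$ and use the arrivals of Lemma 4 with $p=n^{-2}$. Then
$$\mathbb E_\mu[\tau-Z]_+=\frac p\beta\,\mathbb E_\mu e^{-\beta Z}+\frac{1-p}{n}\,\mathbb E_\mu e^{-nZ}. \tag{11}$$
By (2) and (d), for large $n$ the function
$$\Phi_n(\rho)=\rho\,\mathbb E_{n\rho}e^{-\beta Z}+\rho\beta n(1-p)\,\mathbb E_{n\rho}e^{-nZ}$$
is convex on $(0,1)$. By (7) and (9), at every generic $\rho$ it converges to
$$\Phi(\rho)=\rho e^{-\beta\eta(\rho)}. \tag{12}$$
Generic points are dense and $\Phi$ is right-continuous, so $\Phi$ is convex on $(0,1)$.

Consequently, $\rho\,t_\beta(\eta(\rho))=(\rho-\Phi(\rho))/\beta$ is concave. Letting $\beta\downarrow\kappa$ shows that $\rho\,t_\kappa(\eta(\rho))$ is concave. The transformation $f\mapsto sf(1/s)$ preserves concavity, so $s\mapsto t_\kappa(\eta(1/s))$ is concave on $(1,\infty)$.

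For $x\ge0$, we have $x<\eta(1/s)$ exactly when $\bar G(x)>1/s$. The convex set $\{(t,s):s>1,\ 0\le t<t_\kappa(\eta(1/s))\}$ therefore equals
$$\{(t_\kappa(x),s):0\le x<\bar y,\ s>r(x)\}.$$
This is the strict epigraph of $r\circ t_\kappa^{-1}$, which proves (a). ∎

**Remark 1 (comparison with the fluid model).** The fluid abandonment probability $[1-\mu/\lambda]_+$ is convex for every $G$. Its curvature is zero under overload, so the true curvature there comes from the unused organs, the last term in (2). Theorem 1 concerns the term that the fluid model discards.

**Remark 2 (infinite mixtures).** By Lemma 1(ii), a $0$-regular $G$ gives convexity for every mixture of exponential distributions with finite mean. Examples are gamma and Weibull inter-arrival times with shape at most one.

The next theorem covers inter-arrival times that are exponential or the sum of two independent exponentials. In the latter case, $u(t)=\lambda(1-e^{-(\alpha_1+\alpha_2)t})$.

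**Theorem 2 (nondecreasing renewal density).** *Under Assumption 1, if $u\in C^1[0,\infty)$ is nondecreasing, then $a$ is convex on $(0,\infty)$ for every $G$.*

**Proof.** Every $G$ is a weak limit of elementary distributions on $[0,\bar y+1]$. To see this, add a small, smoothly distributed positive variable to $Y$. Then mix in a small uniform component and a small atom at $\bar y+1$. Now apply Lemmas 3(ii), 2 and 1(ii). ∎

### 4.2. Offered Sojourn Time

**Theorem 3 (sharp criterion for delay).** *Under Assumption 1, the following are equivalent.*

(a) *$\bar G$ is convex on $[0,\infty)$.*

(b) *$m$ is convex on $(0,\infty)$ for every $A$.*

(c) *$m$ is convex on $(0,\infty)$ for every exponential $A$.*

**Proof.** Assume (a). We show that $T$ preserves nonnegative nondecreasing functions. The map $\varphi\mapsto\hat\varphi$ does so. By integration over level sets, it remains to check that
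$$x\mapsto G(x)\psi(x)+\mathbb E[(\bar G\psi)(x+S)]$$
is nondecreasing when $\psi$ is the indicator of a half-line with left endpoint $z\ge0$.

Off the half-line, this function equals $e^{-\mu(z-x)}\mathbb E\bar G(z+S)$. It is nondecreasing there and at most $\mathbb E\bar G(z+S)$. On the half-line, it equals $1-\mathbb E[\bar G(x)-\bar G(x+S)]$. By convexity, it is nondecreasing there and at least $G(z)+\mathbb E\bar G(z+S)$. This proves the claim.

For $c(x)=x$, we have $d=1/\mu$. Hence $\Delta=\sum_nT^nd$ is nonnegative and nondecreasing, and $q=\Delta-\hat\Delta\ge0$. Lemma 2 gives (b), which implies (c).

Assume (c). By (9) with $p=0$, we have $m(n\rho)\to\eta(\rho)$ at every generic $\rho$. Right-continuity makes $\eta$ convex on $(0,\infty)$. Its epigraph is $\{(\rho,x):\rho>0,\ x\ge0,\ \bar G(x)\le\rho\}$, and convexity of this set gives (a). ∎

## 5. Convex Reformulation and Computational Complexity

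### 5.1. Verifying the Criteria

**Proposition 1 (mixtures of exponentials).**

(i) *A two-component hyperexponential $A$ with rates $\alpha_1,\alpha_2$ belongs to $\mathcal A_\kappa$ for $0\le\kappa\le\alpha_1\alpha_2/\lambda$.*

(ii) *Take a hyperexponential distribution with rates in $[\gamma_-,\gamma_+]$. Truncate it at $\bar y$, by either capping or conditioning. The result is $\kappa$-regular for*
$$\kappa\ge\Big[\gamma_-+\gamma_+-2\sqrt{2\gamma_-\gamma_+}\Big]_+ . \tag{13}$$
*In particular, it is $0$-regular if $\gamma_+/\gamma_-\le3+2\sqrt2$. Under conditioning, $\bar G$ is also convex on $[0,\infty)$.*

**Proof.** In (10), $\kappa_1=p_1\alpha_2+p_2\alpha_1=\alpha_1\alpha_2/\lambda$. This gives (i).

For a positive density $g$, the inequality $r''+\kappa r'\ge0$ reads $\kappa\ge-g'/g-2g/\bar G$. Before truncation, the right side is $e_2/e_1-2e_1$, where $e_j$ is the $j$th moment of the mixing rate among survivors of age $x$. Since $e_2\le(\gamma_-+\gamma_+)e_1-\gamma_-\gamma_+$,
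$$\frac{e_2}{e_1}-2e_1\le\gamma_-+\gamma_+-\frac{\gamma_-\gamma_+}{e_1}-2e_1\le\gamma_-+\gamma_+-2\sqrt{2\gamma_-\gamma_+}.$$
Capping leaves $r$ unchanged below $\bar y$. Conditioning leaves $g'/g$ unchanged, increases the hazard rate, and keeps the density nonincreasing. ∎

When the bound in (13) is positive, a capped mixture of the two extreme rates attains it. Choose the weights so that $e_1=\sqrt{\gamma_-\gamma_+/2}$ at age zero. Thus both convexity and its failure occur within the distribution families used by Li and Mehrotra.

Their appendix considers inter-arrival rates of 10 and 40 per year. For these arrivals, $a$ is convex under every truncated hyperexponential patience distribution with rates at most 10 per year. They do not report the fitted parameters of individual waitlists, so we have not checked those.

### 5.2. Convex Reformulation

**Corollary 1 (convexity of equitable allocation).** *Let Assumption 1 hold for every waitlist. For (P-Ab), suppose each waitlist either has $A_k\in\mathcal A_{\kappa}$ and $\kappa$-regular $G_k$ for some $\kappa\ge0$, which may depend on $k$, or satisfies Theorem 2. For (P-OST), suppose each $\bar G_k$ is convex on $[0,\infty)$.*

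*Then each $P_k$ has a convex inverse $M_k$, and (P) is equivalent to the convex program*
$$
\begin{aligned}
\min_w\quad&\frac1K\sum_k|w_k-\bar w|\\
\text{s.t.}\quad&\bar w\le\varsigma,\qquad\sum_kM_k(w_k)\le\mu_{\rm total},\\
&P_k(\vartheta_U\lambda_k)\le w_k\le P_k(\vartheta_L\lambda_k).
\end{aligned}\tag{14}
$$
*Every local optimum of (P) is global, and its optimal value is convex in $(\varsigma,\mu_{\rm total})$.*

**Proof.** Each $P_k$ is positive, nonincreasing and convex. By (2), $\mathbb E_\mu\min\{\tau,Z\}\le1/\mu$. Hence $Z$ and $X$ tend to zero in $L^1$ as $\mu\to\infty$, and $P_k(\mu)\to0$. It follows that $P_k$ is strictly decreasing, so its inverse is continuous and convex. Substitute $\mu_k=M_k(w_k)$. The remaining claims are standard properties of convex programs. ∎

Replacing each $M_k$ by its piecewise linear interpolant turns (14) into a linear program without integer variables. With exact values at the knots, the interpolant lies above $M_k$. Every feasible point of that linear program then yields a feasible allocation for (P).

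### 5.3. Hardness When the Criterion Fails

Let $D^*$ be the minimum of the total death rate $\sum_k\lambda_ka_k(\mu_k)$ under the constraints in the last line of (P). Model (P-Ab) is feasible exactly when $D^*\le\varsigma\sum_k\lambda_k$.

**Theorem 4 (hardness).** *Under Assumption 1, fix $G$ and $\kappa\ge0$. Suppose $r$ is $C^2$ near some $x_0\in(0,\bar y)$ and $r''(x_0)+\kappa r'(x_0)<0$. Then there is $\delta>0$ such that computing $D^*$ to within $\delta$ is NP-hard under Turing reductions, with rational data given in binary. This holds even when every waitlist has patience distribution $G$ and two-component hyperexponential arrivals with rates above $\kappa$.*

**Proof.** Since $r$ is nondecreasing, the hypothesis forces $r'(x_0)>0$. Choose a rational $\beta>\kappa$ with $r''(x_0)+\beta r'(x_0)<0$. For $\rho$ near $\bar G(x_0)$, the function (12) satisfies
$$\Phi''(\rho)=\beta e^{-\beta x}\,\frac{r(x)^3\,\big(r''(x)+\beta r'(x)\big)}{r'(x)^3}<0,\qquad x=\eta(\rho).$$
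Choose rationals $\vartheta_L<\vartheta_U$ in the interior of this neighborhood, and let $L$ be the chord of $\Phi$ between them. Strict concavity gives $c_0>0$ with
$$\Phi(\rho)-L(\rho)\ge c_0\min\{\rho-\vartheta_L,\vartheta_U-\rho\},\qquad\rho\in[\vartheta_L,\vartheta_U]. \tag{15}$$
Put $\delta=c_0(\vartheta_U-\vartheta_L)/10$.

We reduce from Partition (Karp 1972). Given positive integers $z_1,\dots,z_K$ with even sum $2B$, it asks whether some subset sums to $B$. For a large integer $N$, set
$$\lambda_k=Nz_k,\qquad p_k=\frac{\beta}{N\lambda_k},\qquad n_k=\frac{\lambda_k(1-p_k)}{1-1/N},\qquad\mu_{\rm total}=NB(\vartheta_L+\vartheta_U).$$
The distribution $A_k=p_k\mathrm{Exp}(\beta)+(1-p_k)\mathrm{Exp}(n_k)$ has mean $1/\lambda_k$. Write $\mu_k=\rho_k\lambda_k$. By (2) and (11),
$$\lambda_ka_k(\mu_k)=\lambda_k-\mu_k+z_k\rho_k\big[\mathbb Ee^{-\beta Z}+(N-1)\mathbb Ee^{-n_kZ}\big].$$

The following estimates are uniform over instances and over $\rho_k\in[\vartheta_L,\vartheta_U]$. We have $n_k\ge N/2$, $p_k=O(N^{-2})$, $n_kp_k=O(N^{-1})$ and $\mu_k/n_k=\rho_k+O(N^{-1})$. By (7), $\mathbb Ee^{-n_kZ}=O(N^{-2})$. The density of $G$ is positive near $x_0$, so the integrand in (8) is at least a constant times $\min\{(X-\eta(\rho))^2,1\}$. The Cauchy–Schwarz inequality then gives
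$$\lambda_ka_k(\mu_k)=\lambda_k-\mu_k+z_k\big[\Phi(\rho_k)+O(N^{-1/2})\big].$$

Each $a_k$ is nonincreasing, so we may use all the supply. Then $\sum_kz_k\rho_k=B(\vartheta_L+\vartheta_U)$, and
$$D^*=D_0+\min\sum_kz_k(\Phi-L)(\rho_k)+O(BN^{-1/2}),$$
where $D_0$ depends on the instance only through $N$ and $B$. Taking $N$ to be a sufficiently large fixed multiple of $B^2$ makes the error at most $\delta$. The data have polynomial length.

If a partition exists, the minimum is zero. If none exists, rounding every $\rho_k$ to its nearer endpoint changes $\sum_kz_k\rho_k$ by at least $\vartheta_U-\vartheta_L$. By (15), the minimum is then at least $10\delta$.

Compute $D^*$ to within $\delta$ for the given instance and for the instance $(B,B)$. The two answers differ by at most $4\delta$ if a partition exists, and by at least $6\delta$ otherwise. ∎

This is weak NP-hardness. It uses large arrival rates and does not exclude approximation schemes with relative error.

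## 6. Concluding Remarks

Diminishing returns to organ supply depend jointly on the burstiness of arrivals and the heterogeneity of mortality. For mixtures of exponentials, Proposition 1 gives a sufficient test that uses only the fitted parameters. When every waitlist passes it, the equity–efficiency frontier for mortality is obtained by convex optimization, however small the waitlists are.

When $G$ is not $\kappa$-regular, Theorem 1 supplies arrivals for which $a$ is not convex. Since $a$ is continuous by (6), it is not midpoint convex either. Two identical waitlists then have fewer total deaths under some unequal split of a supply than under the equal split.

One question remains open. Theorem 1 shows that convexity of $1/\bar G$ is necessary for $a$ to be convex under every renewal arrival process. We have proved sufficiency only for the arrival classes in Section 4.1.

## Appendix. Proofs of Lemmas

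### A.1. Proof of Lemma 1

(i) The update (1) is nondecreasing in $\xi$ and $S$. Couple the chains by writing each service time as a unit exponential divided by $\mu$. Start them at zero and pass to stationarity.

(ii) The update is continuous in $(\xi,S,Y,\tau)$, and the states lie in a common compact interval. Every weak limit of the stationary distributions is therefore stationary for the limiting chain. Uniqueness gives convergence. Finally, $a(\mu)=\mathbb P(Y\le\xi+S)$ and $\mathbb P(Y=\xi+S)=0$.

(iii) For $z\ge\xi$, we have $\mathbb P(Z>z\mid\xi)=e^{-\mu(z-\xi)}\bar G(z)$. Thus
$$\mathbb E[f(Z)\mid\xi]-f(\xi)=\int_0^\infty e^{-\mu t}f'(\xi+t)\bar G(\xi+t)\,dt. \tag{16}$$
Taking expectations gives the identity. For (2), take $f(x)=x$ and use $\mathbb E_\mu\xi=\mathbb E_\mu[Z-\tau]_+$.

(iv) Let $J(x)=\int_0^x\varphi$ and $V(x)=\mathbb EJ([x-\tau]_+)=\int_0^x\hat\varphi$. Stationarity gives $\mathbb E_\mu J(\xi)=\mathbb E_\mu V(Z)$. Applying (iii) to $V$ yields
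$$\mathbb E_\mu F(\xi)=\mu^{-1}\mathbb E_\mu[(\bar G\hat\varphi)(X)].$$
Since $S$ is exponential, we also have $\mathbb E_\mu F(\xi)=\mathbb E_\mu[F(X)-F'(X)/\mu]$. Together these give (3). ∎

### A.2. Proof of Lemma 2

Apply (3) at rate $\mu'$, with $\varphi=\Delta$ constructed at rate $\mu$. By (5), $F=(v-v(0))/\mu$ and $F'+\bar G\hat\Delta=v-c$. Therefore
$$\frac{\mu'}{\mu}\big(\mathbb E_{\mu'}v(X)-v(0)\big)=\mathbb E_{\mu'}v(X)-P(\mu').$$
Taking $\mu'=\mu$ gives $P(\mu)=v(0)$, and (6) follows.

If $q\ge0$, then $v$ is nondecreasing. By Lemma 1(i), $\mathbb E_{\mu'}v(X)$ is nonincreasing in $\mu'$. For either sign of $\mu'-\mu$, equation (6) gives
$$P(\mu')\ge P(\mu)-\frac{\mu'-\mu}{\mu}\big(\mathbb E_\mu v(X)-v(0)\big).$$
Thus $P$ has a supporting line at every point and is convex. ∎

### A.3. Proof of Lemma 3

**Step 1. An equation for $q$.** On $[\bar y,\infty)$ we have $v=1$ and $q=0$, so only $[0,\bar y)$ needs attention. Iterating $\Delta=q+\hat\Delta$ gives $\hat\Delta=u*q$. On $[0,\bar y]$, define
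$$\ell=\frac{1-u*q}{r}.$$
This function is continuous, and it is positive by (4). By (5), $q=v-1+\ell$ on $[0,\bar y)$. For the rest of the proof, $q$ denotes its continuous extension to $[0,\bar y]$. Then
$$q(0)=\Delta(0)\ge0,\qquad q(\bar y)=\ell(\bar y)>0. \tag{17}$$

We have $v'=\mu q$ and $(u*q)'=u(0)q+u'*q$. The relation $q=v-1+\ell$ therefore shows that $q\in C^1[0,\bar y]$. If $u\in C^2$, a second application gives $q\in C^2[0,\bar y]$. Moreover, $\ell'=q'-\mu q$. Differentiating $r\ell=1-u*q$ yields
$$r'\ell+r(q'-\mu q)+u(0)q+u'*q=0. \tag{18}$$

**Step 2. Case (i).** Put
$$\psi(x)=e^{\kappa x}q(x),\qquad r_\kappa(x)=e^{\kappa x}r'(x),\qquad u_\kappa(x)=e^{\kappa x}u'(x),\qquad\nu=\mu+\kappa.$$
The hypotheses give $r_\kappa'\ge0$, $u_\kappa\le0$ and $u_\kappa'\ge0$. Multiplying (18) by $e^{\kappa x}$ gives
$$r_\kappa\ell+r(\psi'-\nu\psi)+u(0)\psi+u_\kappa*\psi=0.$$
Differentiate this equation, using $r_\kappa\ell'=r'(\psi'-\nu\psi)$ and
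$$(u_\kappa*\psi)'(x)=u_\kappa(x)\psi(x)+\int_0^xu_\kappa'(t)\big[\psi(x-t)-\psi(x)\big]dt.$$
We obtain
$$
\begin{aligned}
0={}&r\psi''+\big(2r'-\nu r+u(0)\big)\psi'+\int_0^xu_\kappa'(t)\big[\psi(x-t)-\psi(x)\big]dt\\
&+(u_\kappa-2\nu r')\psi+r_\kappa'\ell .
\end{aligned}\tag{19}
$$

Suppose $\psi$ has a negative minimum on $[0,\bar y]$. By (17), it is attained at an interior point. There $\psi'=0$, $\psi''\ge0$, and the integral in (19) is nonnegative. The last term is also nonnegative. The remaining term $(u_\kappa-2\nu r')\psi$ is strictly positive, because $r'>0$. This contradicts (19), so $q\ge0$.

**Step 3. Case (ii).** Let $f=[-q]_+$ on $[0,\bar y]$ and $f=0$ elsewhere. By (17), $f$ is Lipschitz and $f(0)=0$. Take $\varphi=f'+u*f'$. The renewal equation and integration by parts give
$$\hat\varphi=u*f'=u(0)f+u'*f.$$
Thus $F=f$ in (3), which becomes
$$\mathbb E_\mu\big[\bar G(X)H(X);\,X<\bar y\big]=0,\qquad H:=r(f'-\mu f)+u(0)f+u'*f. \tag{20}$$

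Almost everywhere on $\{q\ge0\}$, we have $f=f'=0$, so $H=u'*f\ge0$. On $\{q<0\}$, equation (18) gives $H=r'\ell+u'*(q+f)>0$. Since $\xi$ has an atom at zero, $X$ has a strictly positive density. Equation (20) therefore forces the open set $\{q<0\}$ to be empty. ∎

### A.4. Proof of Lemma 4

**Step 1. The boundary estimate.** Let $I\subset(0,1)$. Choose $g_0\in(\max I,1)$ and $x_1>0$ with $\bar G(2x_1)\ge g_0$. Choose $\theta>0$ with $\theta+\max I<g_0$. For $\xi\le x_1$, equation (16) gives
$$\mathbb E[e^{-\theta nZ}\mid\xi]\le e^{-\theta n\xi}\Big(1-\frac{g_0\theta}{\theta+\rho}\big(1-e^{-\theta nx_1}\big)\Big)\le(1-\theta')e^{-\theta n\xi}$$
for some fixed $\theta'\in(\theta,1)$ and all large $n$. For $\xi>x_1$, the left side is at most $e^{-\theta nx_1}$, because $Z\ge\xi$.

Let $h=\mathbb E_\mu e^{-\theta n\xi}$. If $\tau\sim\mathrm{Exp}(n)$, then $\mathbb Ee^{\theta n\tau}=1/(1-\theta)$. Stationarity therefore gives
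$$h\le p+\frac{\mathbb E_\mu e^{-\theta nZ}}{1-\theta}\le p+\frac{(1-\theta')h+e^{-\theta nx_1}}{1-\theta}.$$
Hence $h\le(p+e^{-\theta nx_1})/(\theta'-\theta)$. Since $e^{-nZ}\le e^{-\theta n\xi}$, this proves (7).

**Step 2. Concentration.** Write $\eta=\eta(\rho)\le\bar y$. Apply Lemma 1(iii) with $f'(x)=\eta-x$ on $[0,\bar y]$. By stationarity,
$$\frac1{n\rho}\mathbb E_\mu[(\eta-X)\bar G(X)]=\mathbb E_\mu\big[f(Z)-f([Z-\tau]_+)\big]=\mathbb E_\mu\int_0^Z(\eta-Z+t)\,\mathbb P(\tau>t)\,dt.$$
We have $|\mathbb P(\tau>t)-e^{-nt}|\le p$ and $Z\le\bar y$. The right side is therefore
$$\frac1n\mathbb E_\mu\big[(\eta-Z)(1-e^{-nZ})\big]+O(n^{-2}+p).$$

Now $Ze^{-nZ}\le1/n$ and $\mathbb E_\mu|X-Z|\le1/(n\rho)$. The term $\eta\,\mathbb E_\mu e^{-nZ}$ is $O(p+n^{-1})$ by (7) when $\rho<1$. It is zero when $\rho>1$, because then $\eta=0$. Multiplying by $n\rho$ gives
$$\mathbb E_\mu[(\eta-X)\bar G(X)]=\rho\,\mathbb E_\mu[\eta-X]+O(n^{-1}+np),$$
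uniformly in $\rho\in I$ and $p$. This is (8). ∎
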